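\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\spin}{\{-1,+1\}}
\newcommand{\Eflip}{E_{\mathrm{flip}}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\two}{\textsc{twoStep}}
\newcommand{\loc}{\textsc{localMarginal}}

\title{A Linear Time Algorithm for Recovering\\ Noisy Labels on Weakly Expanding Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of hidden binary node labels from edge signs flipped with probability $p$ and node observations flipped with a probability $q$ arbitrarily close to $1/2$. Globerson, Roughgarden, Sontag and Yildirim showed that the fraction of mistakes can be made to vanish with $p$ on weakly expanding planar graphs with bounded faces. They left open whether weak expansion alone is sufficient, and whether recovery can be efficient without planarity. We answer both questions affirmatively. Let $G=(V,E)$ be connected, and suppose that $\Omega\bigl((\log|S|)^\gamma\bigr)$ edges leave each set $S$ of at most half the nodes, where $\gamma>1$. Then, for fixed $p$ and $q$ and large $|V|$, an algorithm running in time $\scO(|V|)$ mislabels each node with probability $\scO(p)$. The constant in this error bound depends neither on $q$ nor on the degrees. For $\gamma=1$, recovery can be impossible at every noise level $p>0$.
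\end{abstract}

\section{Introduction}
Many prediction tasks come with good evidence about pairs of items and poor evidence about single items. Adjacent pixels of similar color usually belong to the same object, although one pixel says little about which object that is. The sign of a social tie suggests whether two people are in the same faction, but it does not name the faction. In both cases the data form a signed graph that is almost consistent with a hidden two-clustering, and we would like to recover the clusters.

Globerson, Roughgarden, Sontag and Yildirim~\cite{grsy} proposed a simple model for this task. Each edge sign is wrong with a small probability $p$, and each node carries an observation that is wrong with a probability $q$ just below $1/2$. A family of graphs allows {\em approximate recovery} if the fraction of mislabeled nodes can be made to vanish with $p$, however close $q$ is to $1/2$. Paths do not allow it, whereas square grids do. The proof for grids in~\cite{grsy} extends to planar graphs with bounded faces that are {\em weakly expanding}, meaning that the boundary of a node set is at least a fixed power of its size. Planarity serves there both to count cuts and to optimize in polynomial time. Regular expanders are handled by a separate argument and an inefficient algorithm. Two questions remain. Is weak expansion sufficient by itself? If it is, can the labels be recovered efficiently?

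Later work makes other assumptions. Foster, Reichman and Sridharan~\cite{frs} obtain small error on every connected graph, but their bounds deteriorate as $q\to 1/2$, as they must on a path. They also ask which graph parameters govern the error, both statistically and computationally. Semidefinite and spectral methods have been analyzed for exact and partial recovery, with guarantees in terms of degrees, Cheeger constants or spectral gaps~\cite{abbs,bh,kh,zh}. Grids of any dimension are treated in~\cite{ammss}. Given side information, local algorithms are known to be optimal on amenable graphs~\cite{am} and on standard locally tree-like models~\cite{yp}. A weakly expanding graph, however, can resemble a grid at one scale and a tree at the next, and its degrees can be unbounded.

In this paper we answer both questions, under a hypothesis much weaker than weak expansion. A boundary of size $(\log|S|)^\gamma$ is enough when $\gamma>1$, and it is not enough when $\gamma=1$. For $\gamma>1$, we show that the algorithm of~\cite{grsy} succeeds without planarity, and that a local algorithm attains error $\scO(p)$ in linear time.

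Our starting point is the link classifier of Cesa-Bianchi, Gentile, Vitale and Zappella~\cite{cgvz}. It cuts a graph into clusters, computes relative signs inside each cluster, and multiplies signs along edges of the contracted graph. We choose the clusters so that each one can correct its own noise, while the contracted graph branches quickly. Averaging over the branches then lets a sign travel arbitrarily far.

Several other ingredients are borrowed. The union bound over cuts is Peierls' argument, as used in~\cite{grsy}. Averages of path parities appear in~\cite{ekps,ammss}. Our partition is related to those of~\cite{cun,aalg}, and our lower bound uses the comparison of noise with erasures~\cite{ab}. Finally, we count cuts (Lemma~\ref{l:count}) by Karger's random contraction~\cite{ks}. On infinite graphs, such counts bear on the question of Benjamini and Schramm~\cite{bs} of whether isoperimetric dimension above one forces a percolation phase transition; see~\cite{dgrsy,est} for dimensions above four and two. We believe that contraction has lately been applied to that question too, although we cannot supply a reference, and we claim no priority for Lemma~\ref{l:count}. Our main result, Theorem~\ref{t:local}, needs more than a count of cuts.

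\section{Preliminaries and notation}
The input graph $G=(V,E)$ is simple, undirected and connected. Each node $i$ has a hidden label $X_i\in\spin$. For each edge $(i,j)$ we observe $Y_{i,j}$, which equals $X_iX_j$ unless the edge is flipped. For each node we observe $Z_i$, which equals $X_i$ unless the node is flipped. Edges are flipped with probability $0<p<\frac12$ and nodes with probability $q<\frac12$, all independently. We write $\Eflip$ for the set of flipped edges, and set $h=1-2q$.

The {\em error} of an algorithm is its expected number of mislabeled nodes, for the worst $X$. A family of graphs allows approximate recovery if there is a function $f$, with $f(p)\to0$ as $p\to0$, such that for all $p$ and $q$ error $f(p)|V|$ is achievable on all sufficiently large members. The size threshold may depend on $p$ and $q$, but $f$ may not depend on $q$. The following standard bound tells us what to aim for.

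\begin{fact}\label{f:lower}
If $X$ is uniformly random, every algorithm mislabels a node of degree $d$ with probability at least $q\,p^{\lceil d/2\rceil}$.
\end{fact}
\begin{proof}
Reveal all the other labels. If the node and a fixed set of $\lceil d/2\rceil$ of its edges are flipped, the wrong label is strictly more likely than the right one. Hence the Bayes rule errs.
\end{proof}

Let $\delta(S)$ be the {\em cut} formed by the edges with exactly one endpoint in $S$. Fix $\gamma\in(1,2]$ and define
\[
\psi(s)=(8+\ln s)^\gamma \qquad (s\ge1).
\]
This function is increasing and concave, and $\psi(2s)\le\frac32\psi(s)$. We sometimes give the nodes weights $w(i)\ge1$; the default is $w\equiv1$. A nonempty set $S$ is {\em light} if $w(S)\le w(V)/2$. For $0<b\le1$, a graph is {\em $b$-expanding} if
\[
|\delta(S)|\ge b\,\psi(w(S))\qquad\text{for every light set $S$.}
\]
Weak expansion asks that $|\delta(S)|\ge c|S|^\alpha$ whenever $|S|\le|V|/2$, for constants $c,\alpha>0$. It implies $b$-expansion for some constant $b$. In a connected graph, so does the condition $|\delta(S)|\ge c(\ln|S|)^\gamma$. From now on $K$, $C$, $p_0$ and the constants in error bounds depend only on $b$ and $\gamma$.

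A {\em bond} is a nonempty cut both of whose sides are connected. Every cut is a disjoint union of bonds. If the cut separates two nodes, then so does one of these bonds. For each bond $D$ we fix a light side $S_D$. In a $b$-expanding graph,
\begin{equation}\label{e:size}
w(S_D)\le e^{|D|/b}.
\end{equation}

A labeling $\sigma$ {\em violates} $(i,j)$ if $\sigma_i\sigma_j\ne Y_{i,j}$. Give the $t$-th edge cost $1+2^{-t}$, for $t=1,2,\dots$, so that distinct edge sets have distinct costs. The {\em best fit} of a connected signed graph is the labeling whose violated edges have least total cost. It is unique up to a global sign, and it minimizes the number of violated edges.

\section{Algorithms and their analysis}
We first recall the prediction rule of~\cite{cgvz}. The nodes are partitioned into small trees, and each tree $T$ supplies the parity $\pi_T$ of the path between any two of its nodes. If the edge $(i',i'')$ joins $T'$ to $T''$, then the relative sign of $u\in T'$ and $v\in T''$ is predicted as
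\begin{equation}\label{e:rule}
\pi_{T'}(u,i')\cdot Y_{i',i''}\cdot\pi_{T''}(i'',v).
\end{equation}
This fails with probability at most $p$ times the length of the path. In our problem a node must be compared with about $1/h^2$ others before their observations reveal its label. The paths therefore lengthen as $h\to0$, and this bound becomes vacuous.

Our first step is to replace the parity inside a cluster by the best fit, whose accuracy does not degrade with the size of the cluster. The reason is that few bonds surround any one node. Proofs omitted from this section are in the appendix.

\begin{lemma}\label{l:count}
In a weighted $b$-expanding graph, for every node $i$ and every $n\ge1$, at most $K^n$ bonds $D$ satisfy $|D|=n$ and $i\in S_D$.
\end{lemma}

Call a set of edges {\em bad} if at least half of its edges are flipped. Call a node {\em exposed} if it belongs to $S_D$ for some bad bond $D$. The next lemma does not need independent noise. It only needs
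\begin{equation}\label{e:spread}
\Pr(F\subseteq\Eflip)\le p^{|F|}\qquad\text{for all $F\subseteq E$.}
\end{equation}
This covers an adversary who chooses the signs on a random set of edges, each included independently with probability $p$.

\begin{lemma}\label{l:exposed}
Let $\sigma$ be the best fit of a weighted $b$-expanding graph with edge connectivity $\lambda$. Then $\sigma_i\sigma_j=X_iX_j$ whenever neither $i$ nor $j$ is exposed. If~(\ref{e:spread}) holds with $p\le p_0$, each node is exposed with probability at most $(Cp)^{\lceil\lambda/2\rceil}$.
\end{lemma}

The algorithm of~\cite{grsy}, which we call \two, computes the best fit $\sigma$ of the whole graph. It returns whichever of $\sigma$ and $-\sigma$ agrees with more node observations.

\begin{theorem}\label{t:two}
Let $G$ be $b$-expanding with edge connectivity $\lambda$. Suppose that $\Eflip$ satisfies~(\ref{e:spread}) with $p\le p_0$ and is independent of the node noise. Then the error of \two\ is at most
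\[
\Bigl((Cp)^{\lceil\lambda/2\rceil}+e^{-h^2|V|/8}\Bigr)|V|.
\]
\end{theorem}

Thus weak expansion is sufficient for approximate recovery. By Fact~\ref{f:lower}, the exponent of $p$ is optimal whenever a constant fraction of the nodes have degree $\lambda$. Computing a best fit, however, is NP-hard in general.

\subsection{Refinements}
Our efficient algorithm, \loc\ (Figure~\ref{f:alg}), labels each node by exact inference in a subgraph of bounded size.

\begin{figure}[h!]
\hrule\vspace{.03in}
\begin{tabbing}
\loc$(v,k)$ \qquad Parameters: node $v$, integer $k\ge2$, noise rates $p,q$.\\
Initialization: $H\leftarrow(\{v\},\emptyset)$, \ $T\leftarrow\lceil\log_2k\rceil$.\\
{\tt 1.\ } \textbf{Repeat} $kT$ times\\
{\tt 2.\ } \qquad \textbf{For each} unexpanded node $i$ that was in $H$ when this round began\\
{\tt 3.\ } \qquad\qquad expand $i$: add its first $k$ edges (all, if fewer) and their endpoints to $H$\\
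{\tt 4.\ } Compute the posterior of $X_v$ given the observations in $H$, for a uniform prior\\
{\tt 5.\ } \textbf{Return} the more likely label, breaking ties at random
\end{tabbing}
\vspace{-0.1in}\hrule
\caption{\label{f:alg}\loc\ pseudocode.}
\end{figure}

\begin{theorem}\label{t:local}
Let $p\le p_0$, $q<\frac12$ and $k=\lceil(ph^2)^{-3}\rceil$. On every $b$-expanding graph with $|V|\ge2k$, for every $X$ and every node $v$, $\loc(v,k)$ returns $X_v$ with probability at least $1-Cp$.
\end{theorem}

The order $p$ is optimal for this class of graphs. Indeed, a square grid with a pendant node attached to each node is weakly expanding, and Fact~\ref{f:lower} applies with $d=1$ to half of its nodes.

We cannot prove Theorem~\ref{t:local} by applying Lemma~\ref{l:exposed} to $H$, since $H$ need not expand. If $G$ has large girth, then $H$ is a tree and each of its edges is a bond. We use instead the following partition, which exists in every graph.

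\begin{lemma}\label{l:part}
For every weighted graph $H$ and every $0<\eta\le1$, the nodes can be partitioned into clusters $B_1,\dots,B_m$ such that, for every $t$,
\begin{enumerate}
\item[(a)] the induced subgraph $H[B_t]$ is connected and $(\eta/2)$-expanding;
\item[(b)] at most $2\eta\,\psi(w(B_t))$ edges join $B_t$ to $B_1\cup\dots\cup B_{t-1}$.
\end{enumerate}
\end{lemma}

By (a), each cluster can be decoded from its own edges. By (b) and the expansion of $G$, most edges on the boundary of a small cluster near $v$ lead to later clusters. We iterate rule~(\ref{e:rule}) along all these edges and average the results, until enough nodes have been reached for their observations to be informative. Averaging helps only if the mistakes within a cluster are weakly correlated, and the next lemma shows that they are. For a vector $a$ indexed by nodes, let $\|a\|_*^2=\sum_i a_i^2/w(i)$.

\begin{lemma}\label{l:var}
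Let $\sigma$ be the best fit of a weighted $b$-expanding graph with $X\equiv1$, whose edges are flipped independently with probability $p\le p_0$. For all real vectors $a$ and $c$,
\[
\Var\bigl(\langle a,\sigma\rangle\langle c,\sigma\rangle\bigr)\le Cp\,\bigl(\|a\|_*^2\,\|c\|_1^2+\|a\|_1^2\,\|c\|_*^2\bigr).
\]
\end{lemma}

Finally, neither theorem survives at $\gamma=1$.

\begin{theorem}\label{t:lower}
There are arbitrarily large connected simple graphs $G_1,G_2,\dots$ in which $|\delta(S)|\ge\frac14\ln|S|$ for every light set $S$, and which have the following property. For every $p>0$ there is $q<\frac12$ such that, for all large $J$, every algorithm has error at least $|V|/3$ on $G_J$.
\end{theorem}

\subsection{Complexity analysis and implementation}
The partition is used only in the analysis, and \loc\ never computes it. We assume that $G$ is stored as adjacency lists.

\begin{theorem}\label{t:time}
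For fixed $p$ and $q$, and with $k$ as in Theorem~\ref{t:local}, \loc\ labels one node in constant time and all nodes in time $\scO(|V|)$, whatever the number of edges.
\end{theorem}
\begin{proof}
The subgraph $H$ has at most $n_0=k^{kT+1}$ nodes and $kn_0$ edges. Line~4 is a sum over at most $2^{n_0}$ labelings, and $n_0$ depends only on $p$ and $q$.
\end{proof}

This constant is very large, and we make no claim of practicality.

\section{Conclusions and open questions}
Every weakly expanding family allows approximate recovery in linear time. Among boundary conditions of the form $(\log|S|)^\gamma$, this guarantee holds exactly when $\gamma>1$. Expansion is a sufficient condition, and we have not characterized all the families that allow recovery. We also do not know whether an efficient algorithm can always match the exponent of Theorem~\ref{t:two}, tolerate its adversarial noise, or run in time polynomial in $1/h$.

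\begin{thebibliography}{99}

\bibitem{abbs}
Abbe, E., Bandeira, A.S., Bracher, A., and Singer, A.
Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery.
\emph{IEEE Transactions on Network Science and Engineering}, 1(1):10--22, 2014.

\bibitem{ab}
Abbe, E. and Boix-Adser\`a, E.
An information-percolation bound for spin synchronization on general graphs.
\emph{Annals of Applied Probability}, 2020.

\bibitem{ammss}
Abbe, E., Massouli\'e, L., Montanari, A., Sly, A., and Srivastava, N.
Group synchronization on grids.
\emph{Mathematical Statistics and Learning}, 2018.

\bibitem{aalg}
Alev, V.L., Anari, N., Lau, L.C., and Oveis Gharan, S.
Graph clustering using effective resistance.
In \emph{ITCS}, 2018.

\bibitem{bh}
Bello, K. and Honorio, J.
Exact inference in structured prediction.
arXiv:1906.00451, 2019.

\bibitem{bs}
Benjamini, I. and Schramm, O.
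Percolation beyond $\mathbb{Z}^d$, many questions and a few answers.
\emph{Electronic Communications in Probability}, 1996.

\bibitem{blm}
Boucheron, S., Lugosi, G., and Massart, P.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem{cgvz}
Cesa-Bianchi, N., Gentile, C., Vitale, F., and Zappella, G.
A linear time active learning algorithm for link classification.
In \emph{NIPS}, 2012. Full version: arXiv:1301.4767.

\bibitem{cun}
Cunningham, W.H.
Optimal attack and reinforcement of a network.
\emph{Journal of the ACM}, 1985.

\bibitem{dgrsy}
Duminil-Copin, H., Goswami, S., Raoufi, A., Severo, F., and Yadin, A.
Existence of phase transition for percolation using the Gaussian free field.
\emph{Duke Mathematical Journal}, 2020.

\bibitem{est}
Easo, P., Severo, F., and Tassion, V.
Counting minimal cutsets and $p_c<1$.
\emph{Forum of Mathematics, Pi}, 2025.

\bibitem{am}
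El Alaoui, A. and Montanari, A.
On the computational tractability of statistical estimation on amenable graphs.
\emph{Probability Theory and Related Fields}, 2021.

\bibitem{ekps}
Evans, W., Kenyon, C., Peres, Y., and Schulman, L.J.
Broadcasting on trees and the Ising model.
\emph{Annals of Applied Probability}, 2000.

\bibitem{frs}
Foster, D.J., Reichman, D., and Sridharan, K.
Inference in sparse graphs with pairwise measurements and side information.
In \emph{AISTATS}, 2018. arXiv:1703.02728.

\bibitem{grsy}
Globerson, A., Roughgarden, T., Sontag, D., and Yildirim, C.
Tight error bounds for structured prediction. arXiv:1409.5834, 2014.
Conference version: How hard is inference for structured prediction? In \emph{ICML}, 2015.

\bibitem{ks}
Karger, D.R. and Stein, C.
A new approach to the minimum cut problem.
\emph{Journal of the ACM}, 1996.

\bibitem{kh}
Ke, C. and Honorio, J.
Partial inference in structured prediction.
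arXiv:2306.03949, 2023.

\bibitem{yp}
Yu, Q. and Polyanskiy, Y.
Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations.
\emph{IEEE Transactions on Information Theory}, 2024.

\bibitem{zh}
Zheng, V. and Honorio, J.
Provable guarantees for spectral structured prediction.
arXiv:2609.18527, 2026.

\end{thebibliography}

\section{Appendix with missing proofs}

\begin{proof}[Proof of Lemma~\ref{l:count}]
Start with every node in its own cluster. While there are at least two clusters, choose a cluster $U$ of minimum weight, draw a uniformly random edge of $\delta(U)$, and merge $U$ with the cluster at the other end. Say that a set {\em appears} if at some time it is a cluster of minimum weight.

The minimum weight never decreases. So once a cluster has appeared, its next merge at least doubles its weight. This has two consequences. First, at most $1+2n/b$ sets that contain $i$ and have weight at most $e^{n/b}$ appear in any run. Second, for each integer $r\ge0$, the chosen clusters with weight in $[2^r,2^{r+1})$ are pairwise disjoint.

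Fix a bond $D$ with $|D|=n$ and $i\in S=S_D$. We bound from below the probability that $S$ appears. Suppose that it has not yet appeared and that no edge of $D$ has been drawn. Then the chosen cluster $U$ lies within one side of $D$, and $U\ne S$. Also $U\ne V\setminus S$, since otherwise the light side $S$ would itself be a cluster of minimum weight. Both sides are connected, so some edge of $\delta(U)$ is outside $D$.

Let $d=|\delta(U)|$ and $j=|\delta(U)\cap D|\le d-1$. The step avoids $D$ with probability $1-j/d$. Put $\theta=(1+1/\gamma)/2$, so that $\theta<1<\theta\gamma$. For $d\ge2$, concavity in $j$ gives
\[
\ln\Bigl(1-\frac jd\Bigr)\ge-\frac{j\ln d}{d-1}\ge-C_1\,j\,d^{-\theta}.
\]
For $d=1$ we have $j=0$, and the outer inequality is trivial.

The cluster $U$ is light. Hence $d\ge b(8+r\ln2)^\gamma$ when $w(U)\in[2^r,2^{r+1})$. By disjointness, the values of $j$ for the chosen clusters in this range sum to at most $2n$. So along any run that avoids $D$ until $S$ appears, the product of the factors $1-j/d$ is at least
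\[
\exp\Bigl(-2nC_1b^{-\theta}\sum_{r\ge0}(8+r\ln2)^{-\theta\gamma}\Bigr)=e^{-C_2n}.
\]
Now consider the modified process that draws uniformly from $\delta(U)\setminus D$. It can continue until $S$ appears, and the number of clusters decreases at each step, so $S$ does appear. The probability of each of its runs under the original process equals its probability under the modified process times the above product. Thus $S$ appears with probability at least $e^{-C_2n}$.

By~(\ref{e:size}) and the first consequence, the number of bonds in question is at most $(1+2n/b)e^{C_2n}\le K^n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:exposed}]
Let $M=\{i:\sigma_i\ne X_i\}$. The set of violated edges is $\Eflip\sd\delta(M)$. Consider a bond $D\subseteq\delta(M)$. Its violated edges are exactly its unflipped edges. Negating $\sigma$ on $S_D$ exchanges the violated and satisfied edges of $D$ and affects no other edge. By optimality, $D$ is therefore bad.

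If $\sigma_i\sigma_j\ne X_iX_j$, then some bond $D\subseteq\delta(M)$ separates $i$ from $j$. One of the two nodes lies in $S_D$, and is exposed.

By~(\ref{e:spread}), a set of $n$ edges is bad with probability at most $2^np^{\lceil n/2\rceil}$. If $4K^2p\le\frac12$, Lemma~\ref{l:count} shows that a node is exposed with probability at most
\[
\sum_{n\ge\lambda}(2K)^np^{\lceil n/2\rceil}\le4\,(4K^2p)^{\lceil\lambda/2\rceil}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Condition on $\Eflip$, and let $L$ be the number of exposed nodes. By Lemma~\ref{l:exposed}, one of $\pm\sigma$, say $\sigma$, differs from $X$ on at most $L$ nodes.

If $L\le|V|/4$, then $\sum_i\sigma_iZ_i$ is a sum of independent signs with mean at least $h|V|/2$. By Hoeffding's inequality, it is positive except with probability $e^{-h^2|V|/8}$. Moreover, $|V|\,\Pr(L>|V|/4)\le4\,\E L$. The error is thus at most $5\,\E L+|V|e^{-h^2|V|/8}$, and Lemma~\ref{l:exposed} bounds $\E L$.
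\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:part}]
Choose a partition that minimizes
\[
(\text{number of edges between distinct clusters})-\eta\sum_B\psi(w(B)).
\]
Split a cluster into two nonempty parts of weights $s\le s'$. This cannot lower the objective, so the number of edges between the parts is at least
\[
\eta\bigl(\psi(s)+\psi(s')-\psi(s+s')\bigr)\ge\eta\bigl(2\psi(s)-\psi(2s)\bigr)\ge\tfrac\eta2\,\psi(s)>0,
\]
where the first inequality uses concavity. This proves (a).

Merging a collection $\mathcal S$ of clusters cannot lower the objective either. So at most $\eta\sum_{B\in\mathcal S}\psi(w(B))$ edges join distinct members of $\mathcal S$. It follows that some $B\in\mathcal S$ has at most $2\eta\psi(w(B))$ edges to the other members. Starting with all clusters, place such a $B$ last and repeat on the rest. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:var}]
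Let $F$ be the set of edges violated by the best fit, and let $\Phi=\langle a,\sigma\rangle\langle c,\sigma\rangle$. Both are functions of $\Eflip$. Set $z=(8Ke^{1/b})^2$.

\textbf{Part 1.} We first show that $F$ rarely contains a large part of a given bond $D$. Call single edges and bonds {\em pieces}. By the proof of Lemma~\ref{l:exposed}, $F$ is contained in a disjoint union of bad bonds and flipped single edges. Hence $F\cap D$ is covered by a family of disjoint bad pieces, each of which meets $D$.

Disjoint pieces are bad independently. Sum over all families of disjoint pieces meeting $D$, assigning each piece to its first edge in $D$. This gives
\[
\E\,z^{|F\cap D|}\le\prod_{e\in D}\Bigl(1+\sum_{\text{pieces }P\ni e}z^{|P|}\,\Pr(P\text{ is bad})\Bigr).
\]
A bond containing $e$ has an endpoint of $e$ in its light side. By Lemma~\ref{l:count}, the inner sum is at most $zp+2\sum_{n\ge1}(2Kz\sqrt p)^n$, which is at most $1$ if $p_0$ is small enough. For $n=|D|$, Markov's inequality now yields
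\begin{equation}\label{e:tail}
\Pr\bigl(|F\cap D|\ge n/2-1\bigr)\le2^nz^{1-n/2}=z\,(4Ke^{1/b})^{-n}.
\end{equation}

\textbf{Part 2.} Next we study the effect of one edge $e$. Let $\sigma^0$ and $\sigma^1$ be the best fits for the flip sets $\Eflip\setminus\{e\}$ and $\Eflip\cup\{e\}$, with violated sets $F^0$ and $F^1$. The nodes on which they differ define the cut
\[
D_e=F^0\sd F^1\sd\{e\}.
\]
Suppose that a bond $D'\subseteq D_e$ does not contain $e$. Then each edge of $D'$ lies in exactly one of $F^0$ and $F^1$. Negating both labelings on $S_{D'}$ leaves the sum of their costs unchanged, which contradicts their strict optimality. So $D_e$ is either empty or a single bond containing $e$.

In the second case, $F^1=F^0\sd(D_e\setminus\{e\})$. Using $\sigma^0$ in place of $\sigma^1$ shows that $|F^1|\le|F^0|+1$. Together these give $|F^0\cap D_e|\ge|D_e|/2-1$. The law of $F^0$ is that of $F$ conditioned on $e\notin\Eflip$, an event of probability at least $\frac12$. By~(\ref{e:tail}), for every bond $D\ni e$,
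\begin{equation}\label{e:piv}
\Pr(D_e=D)\le2z\,(4Ke^{1/b})^{-|D|}.
\end{equation}

\textbf{Part 3.} For independent bits of bias $p$, the Efron--Stein inequality~\cite{blm} states that
\[
\Var\,\Phi\le p(1-p)\sum_e\E\bigl(\Phi(\Eflip\cup\{e\})-\Phi(\Eflip\setminus\{e\})\bigr)^2.
\]
Write $|a|(S)=\sum_{i\in S}|a_i|$. The squared difference is zero if $D_e=\emptyset$. If $D_e=D$, it is at most $8\bigl(|a|(S_D)^2\|c\|_1^2+\|a\|_1^2|c|(S_D)^2\bigr)$. By Cauchy--Schwarz and~(\ref{e:size}),
\[
|a|(S_D)^2\le e^{|D|/b}\sum_{i\in S_D}a_i^2/w(i).
\]
Combining this with~(\ref{e:piv}) and Lemma~\ref{l:count},
\[
\sum_D\sum_{e\in D}\Pr(D_e=D)\,|a|(S_D)^2\le2z\,\|a\|_*^2\sum_{n\ge1}n4^{-n}\le z\,\|a\|_*^2.
\]
The same bound holds for $c$, and the lemma follows with $C=8z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
For uniformly random $X$, \loc\ is optimal among all rules that see only the observations in $H$. By symmetry, its probability of a mistake is the same for every $X$. It therefore suffices to exhibit one such rule that errs with probability $\scO(p)$.

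\textbf{Part 1: the clusters.} Let $w(i)$ be the degree of $i$ in $H$, and apply Lemma~\ref{l:part} with $\eta=b/3000$. Direct each edge between clusters from the earlier cluster to the later one. Let $o_B$ be the number of edges directed out of $B$. We take $p_0\le\frac14$ small enough for Lemmas~\ref{l:exposed} and~\ref{l:var} to apply with $\eta/2$ in place of $b$.

We assign depths by breadth-first search. The cluster $B_v$ containing $v$ has depth $0$. A cluster $B$ of depth $t$ is {\em inner} if $t<T$ and $w(B)<k$, and it is {\em terminal} otherwise. The out-neighbors of inner clusters of depth $t$ get depth $t+1$, unless they already have a depth. Clusters that never get a depth are ignored. At most $k^{T+1}$ clusters remain, and $B_v$ is the earliest of them.

We claim that $H$ contains every edge of $G$ incident to an inner cluster. An expanded node with $w(i)<k$ has added all of its edges. Suppose inductively that an inner cluster $B$ of depth $t$ has a node in $H$ after $tk$ rounds. The cluster is connected, has fewer than $k$ nodes, and each of them has weight below $k$. So after $(t+1)k\le kT$ rounds all its nodes have been expanded, and all their neighbors are in $H$. This proves the claim and carries the induction forward.

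For an inner cluster $B$, the cut $\delta(B)$ is thus the same in $H$ as in $G$. Put $d=|\delta(B)|$. Since $|B|<k\le|V|/2$, we have $d\ge b\psi(|B|)$. Since $G$ is simple, $w(B)\le|B|^2+d$. Therefore
\[
\psi(w(B))\le\max\{\psi(2|B|^2),\psi(2d)\}\le\max\{4\psi(|B|),76d\}\le76d/b.
\]
By Lemma~\ref{l:part}(b), at most $d/17$ edges enter $B$. Hence, for inner $B$,
\begin{equation}\label{e:branch}
o_B\ge1\qquad\text{and}\qquad o_B\ge16\times(\text{number of edges entering }B).
\end{equation}

If a terminal cluster has $w(B)\ge k$ and $|B|<\sqrt{w(B)}$, then it contains a node $u$ with $w(u)>\sqrt{w(B)}$. We fix one such node and call it the {\em hub} of $B$. Until Part~5, the rule is told the true labels of the hubs.

\textbf{Part 2: the rule.} The rule uses constants $\nu_i\in[\frac12,1]$, specified below, and places real values $A_e$ on directed edges. Write $i(e)$ for the head of $e$. Begin with a dummy edge of value $1$ entering $v$, and process the clusters in order. For a cluster $B$, let $\sigma$ be the best fit of $H[B]$, and set
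\[
s_B=\sum_eA_e\,\sigma_{i(e)}/\nu_{i(e)},
\]
where the sum is over the edges that enter $B$ and carry a value. Then proceed as follows.
\begin{itemize}
\item If $B$ is inner, give each outgoing edge $(i,j)$ the value $s_B\,\sigma_iY_{i,j}/o_B$.
\item If $B$ is terminal with hub $u$, output $s_B\,\sigma_uX_u$.
\item If $B$ is terminal without a hub, output $s_B\sum_{i\in B}\sigma_iZ_i/(h|B|)$.
\end{itemize}
None of these quantities depends on the global sign of $\sigma$. The rule predicts the sign of the sum $W$ of all outputs.

Keep the flips fixed and change the hidden labeling from all ones to $X$. This multiplies $A_e$ by $X_vX_{i(e)}$ and $W$ by $X_v$. So we may assume $X\equiv1$.

The total value that $B$ sends on or outputs is then $s_B\langle c,\sigma\rangle$, where in the three cases
\[
c_i=\frac1{o_B}\sum_{(i,j)\text{ outgoing}}Y_{i,j},\qquad c_i=\mathbb{I}\{i=u\},\qquad c_i=\frac{Z_i}{h|B|}.
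\]
The coordinates of $c$ are independent of each other and of $\sigma$. The mean $\bar c=\E c$ is nonnegative, and $1-2p\le\|\bar c\|_1\le1$. For $i\in B$ define
\[
\nu_i=\E\bigl[\sigma_i\langle c,\sigma\rangle\bigr]=\sum_{j\in B}\bar c_j\,\E[\sigma_i\sigma_j].
\]
Lemma~\ref{l:exposed} gives $\E[\sigma_i\sigma_j]=1-\scO(p)$. Hence $\nu_i\in[\frac12,1]$ if $p_0$ is small enough.

\textbf{Part 3: the values are square summable.} Let $n_B$ be the number of edges that enter $B$ and carry a value. Let $Q_B$ be the sum of their squared values. We have $n_{B_v}=Q_{B_v}=1$, and $n_B\le\psi(w(B))$ for all $B$.

By Cauchy--Schwarz, $s_B^2\le4n_BQ_B$. The squared values leaving an inner cluster sum to $s_B^2/o_B$. By~(\ref{e:branch}), this is at most $4$ for $B_v$ and at most $Q_B/4$ for any other inner cluster. Along an edge that carries a value, the depth increases by at most one. So the sum $\Sigma=\sum_B2^{\mathrm{depth}(B)}Q_B$ satisfies $\Sigma\le1+8+\Sigma/2$. For every outcome of the noise, therefore,
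\begin{equation}\label{e:energy}
\sum_B2^{\mathrm{depth}(B)}Q_B\le18.
\end{equation}

\textbf{Part 4: mean and variance.} Consider the sum of the outputs produced so far and of the values on edges entering unprocessed clusters. It starts at $1$ and ends at $W$. Processing $B$ replaces the values entering $B$ by
\[
\langle a,\sigma\rangle\langle c,\sigma\rangle,\qquad\text{where }a_i=\nu_i^{-1}\sum_{e:\,i(e)=i}A_e .
\]
The vector $a$ is determined by the earlier steps. The pair $(\sigma,c)$ depends only on the nodes, internal edges and outgoing edges of $B$, so it is independent of those steps. By the definition of $\nu_i$, the replacement preserves the conditional mean. The sum is thus a martingale, and $\E W=1$.

We have $\|a\|_1^2\le4n_BQ_B$. At most $w(i)$ edges with values enter node $i$, so also $\|a\|_*^2\le4Q_B$. Given the earlier steps, the law of total variance and Lemma~\ref{l:var} bound the variance of the step at $B$ by
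\begin{align*}
\Var\bigl(\langle a,\sigma\rangle\langle\bar c,\sigma\rangle\bigr)+\|a\|_1^2\sum_i\Var\,c_i&=\scO\bigl((p+n_B\rho_B)\,Q_B\bigr),\\
\text{where}\qquad\rho_B&=p\|\bar c\|_*^2+\sum_i\Var\,c_i .
\end{align*}
There are three cases.
\begin{itemize}
\item If $B$ is inner, then $\|\bar c\|_*^2\le1/o_B$ and $\sum_i\Var\,c_i\le4p/o_B$. Since $n_B\le o_B$, we get $n_B\rho_B\le5p$.
\item If $B$ is terminal and $w(B)\ge k$, then either $B$ has a hub $u$ and $\rho_B\le1/w(u)$, or $|B|\ge\sqrt{w(B)}$ and $\rho_B\le2/(h^2|B|)$. In both cases
\[
n_B\rho_B\le\frac{2\psi(w(B))}{h^2\sqrt{w(B)}}=\scO\bigl(h^{-2}k^{-1/3}\bigr).
\]
\item If $B$ is terminal and $w(B)<k$, then $n_B\rho_B\le2\psi(k)/h^2$. These clusters have depth $T$, so by~(\ref{e:energy}) their values $Q_B$ sum to at most $18/k$.
\end{itemize}
Summing over all steps and using~(\ref{e:energy}), we obtain
\[
\Var\,W=\scO\bigl(p+h^{-2}k^{-1/3}\bigr)=\scO(p).
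\]
By Chebyshev's inequality, $\Pr(W\le0)=\scO(p)$.

\textbf{Part 5: the hubs.} Replace the label of each hub $u$ by the majority of $Y_{u,j}Z_j$ over its neighbors $j$ in $H$. These are at least $\sqrt k$ independent signs with mean $(1-2p)hX_u$. By Hoeffding's inequality and $h^2\ge k^{-1/3}$, the probability that some hub gets the wrong label is at most
\[
k^{T+1}e^{-h^2\sqrt k/8}\le k^{T+1}e^{-k^{1/6}/8}=\scO(k^{-1/3})=\scO(p).
\]
Outside this event the prediction is unchanged. The resulting rule uses only the observations in $H$, and it errs with probability $\scO(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Each $G_j$ has two distinguished nodes, its {\em poles}. Let $G_0$ be a single edge, and let $L_j=2^{2^j}$. A {\em strand} consists of $L_j$ copies of $G_j$ joined in series at their poles. The graph $G_{j+1}$ consists of two strands joined in parallel.

These graphs are simple. The poles of $G_j$ are joined by $2^j$ edge-disjoint paths. Since $G_j$ has $2^{j+2^j-1}$ edges, its number of nodes $N_j$ is at most $2^{2^{j+1}}$. For $j\le J$, the graph $G_J$ is a union of edge-disjoint copies of $G_j$ that meet only at poles.

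\textbf{Part 1: expansion.} Let $S$ be light in $G_J$, and put $n=|\delta(S)|$. Choose $j$ with $n<2^j\le2n$. If $j>J$, then $\ln|S|\le\ln N_J\le2^j\le2n$.

Otherwise, the cut is too small to separate the poles of any copy of $G_j$. So all these poles lie on one side. Every copy that meets the other side contains a cut edge, and hence that side has at most $nN_j$ nodes. Since $S$ is light, $\ln|S|\le\ln n+2^{j+1}\ln2\le4n$.

\textbf{Part 2: erasures disconnect the poles.} Generate the edge noise by {\em erasing} each edge with probability $2p$ and giving each erased edge a uniformly random sign. Let $x_j$ be the probability that no path of unerased edges joins the poles of $G_j$, and put $y_j=L_jx_j$. Then $x_0=2p$, and
\[
x_{j+1}=\bigl(1-(1-x_j)^{L_j}\bigr)^2\ge(1-e^{-y_j})^2,\qquad y_{j+1}\ge\tfrac14L_j^2\min\{1,y_j\}^2.
\]
Suppose that $y_j<1$ for all $j$. Then the negative numbers $u_j=2^{-j}\log_2y_j$ satisfy $u_{j+1}\ge u_j+1-2^{-j}$, which is impossible. So $y_j\ge1$ for some $j$, and from then on $y_{j+1}\ge L_j^2/4\ge1$. Thus $y_j\to\infty$ and $x_j\to1$.

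\textbf{Part 3: the error.} Let $J>j$. Consider the copies of $G_j$ that are neither first nor last in their strand. Their non-pole nodes form at least a fraction $(1-2/L_j)(1-2/N_j)$ of all nodes. Fix such a node. With probability $x_j^2$, the poles of each of the two adjacent copies are disconnected within that copy. In that case the component of the node in the graph of unerased edges has at most $3N_j$ nodes.

Take $X$ uniformly random. Reveal the erased set, the labels outside this component, and the labels inside it up to a global sign. The edge observations are independent of that sign. The two possible laws of the node observations are at total variation distance at most $3N_jh$. Hence every algorithm has error at least
\[
\Bigl(1-\frac2{L_j}\Bigr)\Bigl(1-\frac2{N_j}\Bigr)\,x_j^2\;\frac{1-3N_jh}{2}\;|V|.
\]
Choosing first $j$ large and then $h>0$ small makes this at least $|V|/3$ for every $J>j$.
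\end{proof}

\end{document}
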